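# Logarithmic limits to the gain from cross-sectional dependence in linear binary and count autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage weighted least squares estimators improve on marginal quasi-likelihood by exploiting the dependence between the components of a time series. The largest possible improvement is studied for linear observation-driven models of fixed dimension with unknown intercepts. The components are linked by an arbitrary copula that depends neither on time nor on the mean parameters. For binary data, no estimator of any linear combination of the parameters converges faster than $\sqrt{T\log T}$ on a set of positive Lebesgue measure, even when the copula is known and singular. For Poisson counts the same holds with a higher power of the logarithm. The binary bound is sharp. In the bivariate diagonal model with the comonotone copula, a two-stage weighted least squares estimator of both feedback coefficients is asymptotically normal at rate $\sqrt{T\log T}$ on a set of positive measure. On that set the success probabilities are close to $1/2$ and one feedback coefficient lies in $(1/2,3/5)$. If instead both coefficients are below $1/2$ and the probabilities are sufficiently close to $1/2$, the rate $\sqrt T$ can be improved only on a null set.

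## 1. Introduction

Many models for multivariate non-negative time series let the conditional mean follow a linear recursion in its own past and in past observations. Examples are the Integer-valued GARCH (INGARCH) model of Fokianos et al. (2020), the Multivariate Binary Autoregression (MBAR) of Armillotta (2023) and the multivariate Autoregressive Conditional Duration (ACD) model. Contemporaneous dependence is usually introduced through a copula (Debaly and Truquet, 2023). For binary models with conditionally independent components, likelihood theory has recently been developed by Bykhovskaya and Meddahi (2026).

The mean parameters are commonly estimated by a marginal Quasi-Maximum Likelihood Estimator (QMLE), which ignores the copula. Extending the univariate method of Aknouche and Francq (2023), Armillotta (2023) proposed two-stage Multivariate Weighted Least Squares Estimators (MWLSEs). He proved that they are asymptotically normal at rate $\sqrt T$ and that, with correctly specified weights, they dominate the QMLE. In his simulations the gain grows with the strength of the dependence. Those results leave open how large the gain can become. The optimal weights invert a conditional covariance matrix that may be nearly singular, and for the ACD model there is in fact no limit (Remark 2).

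It is shown here that discreteness imposes a limit, and for binary data its exact order is found. The results concern linear models of fixed dimension $d$, with unknown intercepts and a fixed copula.

First, outside a null set of parameters, no estimator converges faster than $\sqrt{T\log T}$ in the MBAR model, or faster than $\sqrt{T(\log T)^{d+6}}$ in the INGARCH model. The underlying inequality is non-asymptotic and uniform over all copulas.

Second, an MWLSE attains the binary bound in the bivariate diagonal model with the comonotone copula. This happens on a set of positive measure, where the success probabilities are near $1/2$ and one feedback coefficient lies in $(1/2,3/5)$. On that set, every estimator covered by the limit theorems of Armillotta (2023) has relative efficiency zero for the feedback coefficients.

Third, for success probabilities sufficiently near $1/2$, the extra logarithm disappears when both feedback coefficients are below $1/2$.

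The closest statistical work concerns independent samples. Joe (2005) and Medovikov et al. (2024) study the gain from a copula in estimating marginal parameters, including its behaviour near the Fréchet bounds. Chaganty and Joe (2004) discuss the role of these bounds in estimating equations for binary data. The rate $\sqrt{T\log T}$ is classical for a density that vanishes linearly at an unknown endpoint (Woodroofe, 1972), and a linearly vanishing probability produces it here too. A bound valid for every copula does not appear to have been given before.

The main difficulty is that an observation-driven model generates its own regressors, whose law may be singular and changes with the parameter. For the lower bound this is handled by averaging over the intercept, in the spirit of Wegner's (1981) estimate for random operators. For attainment, the transversality method of Solomyak (1995) and Peres and Schlag (2000) is adapted. Bárány et al. (2022) extended that method to parameter-dependent measures, but their theorem does not apply here. The transition probabilities below can vanish, and a density is needed at one prescribed point rather than almost everywhere.

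Section 2 describes the models. Section 3 gives the lower bounds, Section 4 shows attainment and Section 5 concludes. All proofs are in the Appendix.

## 2. Cross-sectional dependence and efficiency

Consider the $d$-dimensional process

$$
Y_{i,t}=N_{i,t}(\lambda_{i,t}),\qquad \lambda_t=c+A\lambda_{t-1}+BY_{t-1},\qquad t\in\mathbb Z, \tag{1}
$$

where the vectors of random functions $N_t=(N_{1,t},\dots,N_{d,t})$ are iid over time. Two cases are studied.

- **Binary model.** $N_{i,t}(x)=1\{U_{i,t}\le x\}$, where $(U_{1,t},\dots,U_{d,t})$ is drawn from any copula.
- **Count model.** Each $N_{i,t}$ is a unit-rate Poisson process, set to zero on the negative half-line, and the joint law of the $d$ processes is arbitrary. This includes the construction of Fokianos et al. (2020), with any copula on the waiting times.

In both cases the law of $N_t$ is called the copula. Inequalities between vectors, and the inequalities $A,B\ge0$, are entrywise. The following assumptions hold throughout.

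**A1** $c>0$, $A,B\ge0$ and the spectral radius of $A+B$ is less than one. In the binary model also $c+(A+B)1_d<1_d$.

**A2** The parameter $\theta$ consists of $c$ and a prescribed subset of the entries of $A$ and $B$, the other entries being known. It ranges over the open set $\Theta$ on which A1 holds and its entries are positive.

**A3** The copula does not depend on $\theta$.

In both models

$$
\mathrm E|N_{i,t}(x)-N_{i,t}(x')|\le|x-x'|. \tag{2}
$$

Hence two solutions driven by the same noise from time $t$ on satisfy, entrywise and given their states at time $t$,

$$
\mathrm E|\lambda_{t+k}-\tilde\lambda_{t+k}|\le(A+B)^k|\lambda_t-\tilde\lambda_t|. \tag{3}
$$

This contraction yields a unique stationary solution with finite mean, and that solution is ergodic. Its law is denoted by $\mathrm P_\theta$, and the data are $Y_1,\dots,Y_T$.

Let $V_t$ be the conditional covariance matrix of $Y_t$, and let $\dot\lambda_t=\partial\lambda_t/\partial\theta'$, with past observations held fixed. Under the conditions of Armillotta (2023, Thm. 2), the best MWLSE has asymptotic covariance $G^{-1}$, where

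$$
G=G(\theta)=\mathrm E_\theta[\dot\lambda_t'V_t^{-1}\dot\lambda_t]
$$

is assumed to be finite. The questions are how large $G$ can be and what happens when it is infinite.

## 3. Lower bounds for arbitrary copulas

Put $r_T=\sqrt{T\log T}$ in the binary model and $r_T=\sqrt{T(\log T)^{d+6}}$ in the count model.

**Theorem 1.** *Assume A1–A3, and let $\pi$ be a continuously differentiable probability density with compact support in $\Theta$. There is a constant $K$ such that, for every copula, $T\ge2$, $h>0$, unit vector $v$ and estimator $\tilde\theta$,*

$$
\int \mathrm P_\theta\big(r_T|v'(\tilde\theta-\theta)|\le h\big)\,\pi(\theta)\,d\theta\le K\,(h+T^{-1}). \tag{4}
$$

*In particular, for any copula and any sequence of estimators, the set of $\theta$ at which $r_Tv'(\tilde\theta-\theta)\to0$ in probability has Lebesgue measure zero.*

The estimator may use the true copula, so the theorem covers full maximum likelihood as well as every MWLSE. The same argument bounds the information available under a Gaussian copula.

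**Proposition 1.** *In the binary model with a Gaussian copula, let $\mu>0$ be the smallest eigenvalue of the correlation matrix. Let $\mathcal I(\theta)$ be the Fisher information per observation when the copula is known. For $\pi$ as in Theorem 1,*

$$
\int\operatorname{tr}G(\theta)\,\pi(\theta)\,d\theta\le\int\operatorname{tr}\mathcal I(\theta)\,\pi(\theta)\,d\theta\le K\log(2/\mu),
$$

*where $K$ does not depend on the correlation matrix.*

With equicorrelation $\rho\to1$, the average information therefore grows at most like $\log\{1/(1-\rho)\}$. For the mean of a Gaussian vector it grows like $1/(1-\rho)$.

**Remark 1.** (Null sets) Exceptional parameters do occur. Let $d=2$, $A=B=0$ and $U_{1,t}=U_{2,t}$. When $c_1=c_2$, the difference of the sample means estimates $c_1-c_2$ without error.

**Remark 2.** (Continuous data) No analogue of Theorem 1 holds for the ACD model $Y_{i,t}=\lambda_{i,t}Z_{i,t}$. Let $d=2$, let $Z_{1,t}=Z_{2,t}$ be exponential, and let $A=0$ and $B=\operatorname{diag}(b_1,b_2)$ be known, with $b_1\ne b_2$. Then

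$$
c_1Y_{2,t}-c_2Y_{1,t}=b_2Y_{2,t-1}Y_{1,t}-b_1Y_{1,t-1}Y_{2,t}.
$$

The ratio $Y_{1,t}/Y_{2,t}$ changes almost surely at each step, so three consecutive observations determine $c$ exactly.

## 4. A weighted least squares estimator attaining the bound

Consider the bivariate binary model with six unknown parameters,

$$
\lambda_{i,t}=c_i+a_i\lambda_{i,t-1}+b_iY_{i,t-1},\qquad i=1,2,\qquad U_{1,t}=U_{2,t}. \tag{5}
$$

The two series share no parameter and are linked only by the comonotone copula. Let $w=(1,-1)'$ and $D_t=w'\lambda_t$. The series disagree with conditional probability $|D_t|$, so $w'V_tw=|D_t|(1-|D_t|)$. The informative dates are therefore those at which the two success probabilities nearly cross.

Let $\Theta_0\subset\Theta$ be compact and convex, with the true $\theta$ in its interior. For $\vartheta\in\Theta_0$, compute $\lambda_t(\vartheta)$ with presample observations equal to zero. Let $\hat\theta_1$ be the least squares estimator over $\Theta_0$, and set

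$$
\hat\epsilon=\max\Big\{T^{-1/16},\ \frac1T\sum_{t=1}^T\big(|w'Y_t|-|D_t(\hat\theta_1)|\big)\Big\},\qquad
\hat W_t=I+\frac{ww'}{\{D_t(\hat\theta_1)^2+\hat\epsilon^2\}^{1/2}}.
$$

The two-stage estimator is

$$
\hat\theta=\arg\min_{\vartheta\in\Theta_0}\ \frac1T\sum_{t=1}^T\{Y_t-\lambda_t(\vartheta)\}'\hat W_t\{Y_t-\lambda_t(\vartheta)\}. \tag{6}
$$

It does not use the copula. The average inside $\hat\epsilon$ estimates the excess of the disagreement probability over its Fréchet lower bound, so the weights stay bounded when that excess is positive.

Write $m_i=c_i/(1-a_i)$. For $\eta>0$, let $\Theta_\eta$ be the open set of $\theta$ for which

$$
[\,m_i,\ m_i+b_i/(1-a_i)\,]\subset(1/2-\eta,\ 1/2+\eta),\qquad i=1,2.
$$

The interval on the left contains all values of $\lambda_{i,t}$. Define the power series $g_i(x)=\sum_{k\ge0}Y_{i,t-1-k}x^k$, with derivative $\dot g_i$, and put

$$
X_t=\big(1,\ g_1(a_1),\ g_2(a_2),\ \dot g_1(a_1),\ \dot g_2(a_2)\big)'.
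$$

Then $D_t=m_1-m_2+b_1g_1(a_1)-b_2g_2(a_2)$ and its gradient in $\theta$ are linear functions of $X_t$. The next result shows that near-crossings are sufficiently frequent and sufficiently varied.

**Proposition 2.** *Consider model (5). Let $\eta>0$, and let $\mathcal A\subset(1/2,3/5)\times(0,1)$ be a non-empty open rectangle. The set of $\theta\in\Theta_\eta$ with $(a_1,a_2)\in\mathcal A$ for which*

$$
\Gamma=\lim_{r\downarrow0}\frac1{2r}\,\mathrm E_\theta\big[X_tX_t'1\{|D_t|\le r\}\big]\quad\text{exists and has rank four} \tag{7}
$$

*has positive Lebesgue measure in $\mathbb R^6$.*

**Theorem 2.** *Consider model (5) and a parameter $\theta$ satisfying (7). Then $\operatorname{tr}G(\theta)=\infty$, the estimator (6) satisfies $\sqrt T(\hat\theta-\theta)=O_p(1)$, and*

$$
\sqrt{T\log T}\,\big(\hat a_1-a_1,\ \hat a_2-a_2\big)'\xrightarrow{d}N(0,\Omega_\theta)
$$

*with $\Omega_\theta$ positive definite.*

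By Proposition 2 and Theorem 2, the binary rate in Theorem 1 cannot be replaced by any sequence of smaller order. This holds for every $d\ge2$, since further components with diagonal dynamics can be appended to (5).

Condition (7) also gives $D_t\ne0$ almost surely, so $V_t$ is almost surely nonsingular. The sandwich covariance matrices in Theorems 1 and 2 of Armillotta (2023) are then nonsingular. Every estimator covered by those theorems therefore has efficiency zero for $(a_1,a_2)$ relative to (6).

The value $1/2$ in Proposition 2 cannot be lowered.

**Theorem 3.** *Consider model (5). For every $\bar a\in(0,1/2)$ there is $\eta>0$ such that the following holds on $\{\theta\in\Theta_\eta: a_1,a_2\le\bar a\}$. The matrix $G(\theta)$ is finite almost everywhere. For any sequence of estimators and any unit vector $v$, the set on which $\sqrt T\,v'(\tilde\theta-\theta)\to0$ in probability has measure zero.*

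## 5. Conclusions

In linear binary and count autoregressions of fixed dimension, a fixed copula improves the rate of estimation by at most a power of $\log T$, apart from null sets of parameters. For binary data the largest improvement is exactly $\sqrt{\log T}$. It is reached within the class of two-stage weighted least squares estimators, by weights that concentrate on the dates at which two success probabilities nearly cross.

The proof of Proposition 2 does not exhibit individual parameter values, and the variance $\Omega_\theta$ has not been optimized. The exponent $d+6$ for counts is not claimed to be sharp.

## Appendix A. Proofs of the results

The constants $K<\infty$ and $\gamma<1$ may change from line to line. On compact parameter sets, $\|(A+B)^k\|\le K\gamma^k$. The *started chain* is the solution of (1) with $\lambda_1=m=(I-A)^{-1}c$, so that

$$
\lambda_t=m+\sum_{k=1}^{t-1}A^{k-1}BY_{t-k}.
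$$

Write $\mathbb E=\int\mathrm E_\theta(\cdot)\,\pi(\theta)\,d\theta$ and $\partial_\sigma=\sum_i\sigma_i\partial_i$.

### An averaging lemma

**Lemma 1.** *Run the started chain with iid noise that takes values in $\mathcal Y=\{0,\dots,M\}^d$ and satisfies (2). Let $\mathcal O$ be an open box containing $\lambda_t$ for all $\theta\in\operatorname{supp}\pi$ and all histories in $\mathcal Y$. Suppose that the functions $f_y(x)=\mathrm P(N_{i,t}(x_i)=y_i\text{ for all }i)$ and a function $\psi:\mathcal O\to[0,1]$ are continuously differentiable on $\mathcal O$.*

*(a) If $\psi$ is $L$-Lipschitz and $\sigma\in[-1,1]^d$, then $|\mathbb E\,\partial_\sigma\psi(\lambda_t)|\le K\log(2+ML)$.*

*(b) Let $M=1$ and $\sigma\in\{-1,1\}^d$. If $\psi$ extends to a continuous map $\mathbb R^d\to[0,1]$ that is non-decreasing in each $\sigma_ix_i$, then $\mathbb E\,\partial_\sigma\psi(\lambda_t)\le K$.*

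*The constant does not depend on $t$, $M$, $\psi$ or the noise.*

*Proof.* Replace the coordinate $c$ by $m$. The prior remains continuously differentiable with compact support. Differentiate the finite sum

$$
\mathrm E_\theta\psi(\lambda_t)=\sum_{y_1,\dots,y_{t-1}}\psi(\lambda_t)\prod_{s<t}f_{y_s}(\lambda_s)
$$

with respect to $m$ in the direction $\sigma$. Every $\lambda_s$ moves with velocity $\sigma$. Since $\sum_y\partial_\sigma f_y=0$, the derivative equals

$$
\mathrm E_\theta\partial_\sigma\psi(\lambda_t)+\sum_{s<t}\mathrm E_\theta\sum_y\partial_\sigma f_y(\lambda_s)\{\psi(\lambda_t^{s,y})-\psi(\lambda_t)\}. \tag{A.1}
$$

Here $\lambda_t^{s,y}$ is obtained by overwriting $Y_s$ with $y$ and using the same noise afterwards. Integration by parts shows that the integral of (A.1) against $\pi$ is at most $K$ in absolute value. It remains to bound the sum over $s$.

By (2), $|\partial_if_y|\le1$ and $\sum_y|\partial_if_y|\le2$. By (3), the conditional mean of $\|\lambda_t^{s,y}-\lambda_t\|$ given the observations before $s$ is at most $KM\gamma^{t-s}$. In case (a), term $s$ is thus at most $2d\min(1,KML\gamma^{t-s})$ in absolute value. Summing proves (a).

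For (b), let $0<r<1$, let $\psi_r(x)$ be the average of $\psi$ over $x+[-r,r]^d$, and put

$$
\bar\psi(x)=\frac1{4r}\int_{-2r}^{2r}\psi_r(x+u\sigma)\,du.
$$

Monotonicity gives

$$
\psi(x+r\sigma)-\psi(x-r\sigma)\le\psi_r(x+2r\sigma)-\psi_r(x-2r\sigma)=4r\,\partial_\sigma\bar\psi(x).
$$

The function $\bar\psi$ is continuously differentiable and $K/r$-Lipschitz, so (a) applies to it. Splitting according to whether $\|\lambda_t^{s,y}-\lambda_t\|_\infty>r$ yields

$$
\mathbb E|\psi(\lambda_t^{s,y})-\psi(\lambda_t)|\le K\gamma^{t-s}/r+Kr\log(2+K/r).
$$

With $r=\gamma^{(t-s)/2}$, the sum of these bounds over $s$ and $y$ is at most $K$. ∎

### Proof of Theorem 1

*Step 1: regularization.* By (2) and (3), the last $T$ of $2T$ observations from the started chain are within $K\gamma^T$ of the stationary sample in total variation. It is therefore enough to prove (4) for estimators based on $2T$ observations from the started chain.

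In the binary model put $M=1$. In the count model there is an integer $M$ of order $\log T$ such that, with probability at least $1-K/T$, no count exceeds $M$. To see this, let $z=(I-A-B)^{-1}1_d\ge1_d$, and choose $\delta\in(0,1)$ with $\delta Bz\le1_d/2$ on $\operatorname{supp}\pi$. For $L\ge2\max_ic_i$ one has $m\le Lz$. If $\lambda_t\le Lz$ and $N_{i,t}(Lz_i)\le(1+\delta)Lz_i$ for all $i$, then

$$
\lambda_{t+1}\le c+L(z-1_d)+L1_d/2\le Lz.
$$

Each of the $2dT$ Poisson inequalities fails with probability at most $e^{-\delta^2L/3}$. Taking $L$ to be a large multiple of $\log T$ proves the claim.

Let $\tau=T^{-2}$. Replace $N_{i,t}(x)$ by $\min\{N_{i,t}(x+\tau Z_{i,t}),M\}$, where the $Z_{i,t}$ are independent with a fixed smooth density supported in $[0,1]$. In addition, at each date and with probability $\tau$, replace the whole output by a uniform draw from $\mathcal Y$. The law of the sample changes by at most $2T(d+1)\tau+K/T\le K/T$ in total variation, and (2) is preserved.

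The new cell probabilities $f_y$ are smooth and at least $\tau_0=\tau/|\mathcal Y|$, and their second derivatives are bounded by $K\tau^{-2}$. Moreover $\|\dot\lambda_t\|\le KM$ and $\lambda_t\in\mathcal O=(0,\bar x)^d$, with $1\le\bar x\le KM$. Define

$$
J(x)=\sum_y\|\nabla f_y(x)\|^2/f_y(x).
$$

*Step 2: binary data.* With $\sigma=2y-1_d$, the function $f_y$ is non-decreasing in each $\sigma_ix_i$. Since $|\partial_if_y|\le1$,

$$
\|\nabla f_y\|^2/f_y\le\partial_\sigma\log f_y.
$$

Lemma 1(b), applied to $\psi=1+\log f_y/\log(1/\tau_0)$, gives $\mathbb EJ(\lambda_t)\le K\log T$.

*Step 3: counts.* It is first shown that, for every $y$ and $i$ and all values of the other coordinates,

$$
\int_0^{\bar x}\frac{(\partial_if_y)^2}{f_y}\,dx_i\le K\bar x\log^2(1/\tau_0). \tag{A.2}
$$

Before smoothing and mixing, the cell probability as a function of $x_i=x$ has the form $F(x)=\mathrm P(S\le x<S',\,E)$. Here $S,S'$ are consecutive arrival times of $N_{i,t}$, and $E$ is an event determined by the other components. By convention $S=-\infty$ if $y_i=0$, and $S'=\infty$ if $y_i=M$. Thus $dF/dx=u-\tilde u$, where $u,\tilde u\in[0,1]$ are the sub-densities of $S$ and $S'$ on $E$, taken to be zero for an infinite endpoint.

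Two consecutive Poisson arrival times have joint density at most one. Hence, for every Borel set $C\subset(-\infty,x]$,

$$
F(x)\ge\mathrm P(S\in C,E)-\mathrm P(S\in C,S'\le x)\ge\int_C\{u(s)-(x-s)\}\,ds.
$$

For $j\ge1$ put $u_j=u\,1\{2^{-j}<u\le2^{1-j}\}$. On an interval $[x_0,x_0+2^{-j-1}]$, the last display gives $F(x)\ge\frac12\int_{x_0}^xu_j$. The integral of $u_j^2/(F+\tau_0)$ over this interval is therefore at most $2^{2-j}\log(1+1/\tau_0)$, and its integral over $[0,\bar x+1]$ is at most $K\bar x\log(1/\tau_0)$.

Only $K\log(1/\tau_0)$ values of $j$ are needed to cover $\{u>\tau_0\}$, and the set $\{u\le\tau_0\}$ contributes at most $\bar x+1$. Reversing the axis gives the same bound for $\tilde u$. Smoothing and mixing preserve the bound because $(p,q)\mapsto p^2/q$ is convex. This proves (A.2).

Consequently the function $x\mapsto\int_0^{x_i}\sum_y(\partial_if_y)^2/f_y$, integrated in the $i$th coordinate, is bounded on $\mathcal O$ by $K(\log T)^{d+3}$. Its Lipschitz constant is at most $T^K$. Divide it by its bound and apply Lemma 1(a) in the $i$th coordinate direction. Summing over $i$ gives $\mathbb EJ(\lambda_t)\le K(\log T)^{d+4}$.

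*Step 4: conclusion.* Let $\mathcal L_\theta$ be the likelihood of the regularized sample. Its score increments are orthogonal, so in both models

$$
\mathbb E\|\nabla_\theta\log\mathcal L_\theta\|^2\le KM^2\sum_{t\le2T}\mathbb EJ(\lambda_t)\le Kr_T^2.
$$

Fix a sample. On each line parallel to $v$, the maximum of $\pi\mathcal L_\theta$ is at most half its total variation. Therefore

$$
\int 1\{r_T|v'(\tilde\theta-\theta)|\le h\}\,\pi\mathcal L_\theta\,d\theta\le\frac h{r_T}\int|\partial_v(\pi\mathcal L_\theta)|\,d\theta.
$$

Sum over samples. By the Cauchy–Schwarz inequality the right side becomes at most $hr_T^{-1}(K+Kr_T)$, which proves (4).

If $r_Tv'(\tilde\theta-\theta)\to0$ in probability on a set $E$, Fatou's lemma gives $\int_E\pi\le Kh$ for all $h>0$. As $\pi$ is arbitrary, $E$ is null. ∎

### Proof of Proposition 1

Let $f_y$ be the Gaussian cell probabilities, without regularization. The Cramér–Rao inequality shows that $\sum_y\nabla f_y\nabla f_y'/f_y-V_t^{-1}$ is positive semi-definite at $\lambda_t$. Hence $\operatorname{tr}G\le\operatorname{tr}\mathcal I\le K\,\mathrm E_\theta J(\lambda_t)$.

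Each $f_y(x)$ is the probability of an orthant shifted by the normal quantiles of the $x_i$. The components of the Gaussian location score have $L^4$ norm at most $K\mu^{-1/2}$. Hölder's inequality therefore gives $\|\nabla f_y\|\le K\mu^{-1/2}f_y^{3/4}$ on a compact subset of $(0,1)^d$ containing all values of $\lambda_t$. Treating the cases $f_y<\mu^2$ and $f_y\ge\mu^2$ separately, with $\sigma=2y-1_d$,

$$
\|\nabla f_y\|^2/f_y\le K+2\,\partial_\sigma\log(1+f_y/\mu^2).
$$

Lemma 1(b) gives $\mathbb EJ(\lambda_t)\le K\log(2/\mu)$ for the started chain. Since $J$ is continuous, letting $t\to\infty$ gives the same bound under stationarity. ∎

### Proof of Proposition 2

Three facts are recorded first.

(i) Let $g(x)=1+\sum_{k\ge1}e_kx^k$ with $|e_k|\le1$. For $0<x\le3/5$,

$$
x^3\frac{d}{dx}\{x^{-2}g(x)\}\le-2+x+\frac{x^3}{(1-x)^2}\le-\frac1{20}. \tag{A.3}
$$

(ii) Let $X_t^{(n)}$ be computed from the chain started at $t-n$ with the same noise, earlier observations being set to zero. By (2) and (3),

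$$
\mathrm E\|X_t-X_t^{(n)}\|\le K\gamma^n, \tag{A.4}
$$

where $\gamma$ depends only on an upper bound for $\max_i(a_i+b_i)$.

(iii) In model (5), the cells $11,00,10,01$ have conditional probabilities $\min_i\lambda_{i,t}$, $1-\max_i\lambda_{i,t}$, $(D_t)_+$ and $(D_t)_-$. If $|\lambda_{i,t}-1/2|\le\eta_0$, these are bounded by

$$
q_{11}=q_{00}=\tfrac12+\eta_0,\qquad q_{10}=q_{01}=2\eta_0. \tag{A.5}
$$

For a word $y$ of $n$ cells, put $q(y)=\prod_kq_{y_k}$.

*Step 1: rescaling.* Choose open intervals $\mathcal J,\mathcal J'$ such that the closure of $\mathcal J\times\mathcal J'$ lies in $\mathcal A$, and let $\alpha=\inf\mathcal J>1/2$. Set

$$
a_1=a,\qquad b_1=\kappa b,\qquad b_2=\kappa\beta,\qquad m_2=\tfrac12+\kappa u,\qquad m_1=m_2-\kappa s.
$$

The variables $\zeta=(s,b,a)\in\mathcal Z=(0,5)\times(1,2)\times\mathcal J$ are integrated against a Lipschitz density $\varpi$ on $\mathbb R^3$ that is positive exactly on $\mathcal Z$. All bounds are uniform in

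$$
\omega=(\kappa,\beta,u,a_2)\in[0,\kappa_0]\times[0,1]\times[-1,1]\times\mathcal J'.
$$

The bounds (A.5) hold with $\eta_0$ a fixed multiple of $\kappa_0$. The number $\gamma\ge3/5$ in (A.4) can be fixed for all small $\kappa_0$.

Now $D_t=\kappa\Delta_t$, where $\Delta_t=bg_1(a)-\beta g_2(a_2)-s$. Define

$$
\varphi_\epsilon(x)=\epsilon^{-2}(\epsilon-|x|)_+,\qquad\Gamma_\epsilon(\zeta,\omega)=\mathrm E[X_tX_t'\varphi_\epsilon(\Delta_t)].
$$

This is meaningful also at $\kappa=0$, where $Y_{1,t}=Y_{2,t}$ are iid fair coins. By (A.4), $\Gamma_\epsilon$ is a uniform limit of uniformly continuous functions of $(\zeta,\omega)$.

*Step 2: a second moment estimate.* Choose $\delta\in(0,1)$ with $2\alpha^{1+\delta}>1$. It is claimed that, for $\kappa_0$ small enough and $\epsilon\le\epsilon'\le2\epsilon\le1$,

$$
\int\|\Gamma_\epsilon-\Gamma_{\epsilon'}\|^2\varpi\,d\zeta\le K\epsilon^{\delta/2}. \tag{A.6}
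$$

Write $\varphi_\epsilon-\varphi_{\epsilon'}=\epsilon^{-1}\chi(\cdot/\epsilon)$. Then $|\chi|\le1$, $\chi$ is supported in $[-2,2]$, and $\int\chi=0$. Let $n$ be the smallest integer with $\gamma^n\le\epsilon^3$. Since $\Delta_t$ is linear in $X_t$, replacing $X_t$ by $X_t^{(n)}$ changes $\Gamma_\epsilon$ and $\Gamma_{\epsilon'}$ by at most $K\epsilon$.

For a word $y$ of $n$ observations, let $P_\zeta(y)$ be its probability under the started chain. Let $z_y$ be the corresponding value of $bg_1(a)-\beta g_2(a_2)$, and let $\phi_y$ be that of a fixed entry of $X_tX_t'$. Each factor of $P_\zeta(y)$ is bounded by (A.5) and is Lipschitz in $\zeta$. Consequently

$$
\Xi=\varpi\,P_\zeta(y)P_\zeta(\tilde y)\phi_y\phi_{\tilde y}
$$

and its Lipschitz constant are at most $Knq(y)q(\tilde y)$.

Expand the square in (A.6) and substitute $s=z_y-\epsilon x$. For each entry this gives a sum, over pairs of words, of

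$$
I(y,\tilde y)=\frac1\epsilon\int\chi(x)\iint\Xi(z_y-\epsilon x,b,a)\,\chi\Big(x+\frac{z_{\tilde y}-z_y}\epsilon\Big)\,db\,da\,dx.
$$

Clearly $|I(y,\tilde y)|\le Knq(y)q(\tilde y)/\epsilon$.

Let $j$ be the lowest power at which the polynomials $g_1$ of the two words differ, with $j=n$ if they agree. Suppose $j<n$. Then $z_{\tilde y}-z_y=\pm ba^jg(a)+z_0$, where $g$ is as in (A.3) and $z_0$ does not depend on $\zeta$. Substitute $b=e^\varrho a^{-j-2}$, so that $db=b\,d\varrho$ and

$$
ba^jg(a)=e^\varrho\Phi(a),\qquad\Phi(a)=a^{-2}g(a).
$$

The variable $\varrho$ ranges over an interval of length at most $Kn$, on which $e^\varrho\ge\alpha^{j+2}$.

Fix $x$ and $\varrho$, and change variable from $a$ to $\Phi(a)$. By (A.3), $|d\Phi/da|\ge1/20$, and the second derivative of $\Phi$ is bounded on $\mathcal J$. In the new variable, the amplitude $b\,\Xi/|d\Phi/da|$, extended by zero, has Lipschitz constant at most $Kn^2q(y)q(\tilde y)$. It multiplies a function that is bounded by one, has integral zero and is supported in an interval of length $4\epsilon e^{-\varrho}$. The integral in $a$ is thus at most $Kn^2q(y)q(\tilde y)\epsilon^2\alpha^{-2j}$ in absolute value. Combining the two bounds,

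$$
|I(y,\tilde y)|\le Kn^3q(y)q(\tilde y)\min(\epsilon^{-1},\epsilon\alpha^{-2j})\le Kn^3q(y)q(\tilde y)\,\epsilon^\delta\alpha^{-(1+\delta)j}.
$$

This also holds for $j=n$, because $\alpha^n\le\epsilon$.

The sum of $q(y)$ over words with given first components is $(1/2+3\eta_0)^n$. So the pairs with a given $j$ have total weight at most $(1+6\eta_0)^{2n}2^{-j}$, and

$$
\sum_{y,\tilde y}|I(y,\tilde y)|\le Kn^3(1+6\eta_0)^{2n}\epsilon^\delta\sum_{j\ge0}(2\alpha^{1+\delta})^{-j}.
$$

Since $n\le1+3\log(1/\epsilon)/\log(1/\gamma)$, (A.6) follows when $\kappa_0$ is small.

*Step 3: existence of the limit.* By (A.6), $\Gamma_\epsilon(\cdot,\omega)$ converges in $L^2(\varpi)$ to a limit $\Gamma_0(\cdot,\omega)$, with error at most $K\epsilon^{\delta/4}$ uniformly in $\omega$. Hence $\omega\mapsto\Gamma_0(\cdot,\omega)$ is continuous into $L^2(\varpi)$.

For fixed $\omega$, convergence holds for almost every $\zeta$ along $\epsilon_k=k^{-4/\delta}$, and $\epsilon_{k+1}/\epsilon_k\to1$. Moreover

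$$
\epsilon^2\Gamma_\epsilon=\int_0^\epsilon F(r)\,dr,\qquad F(r)=\mathrm E[X_tX_t'1\{|\Delta_t|\le r\}],
$$

and every quadratic form of $F$ is non-negative and non-decreasing. It follows that $\Gamma_\epsilon\to\Gamma_0$ as $\epsilon\downarrow0$. The monotone density theorem then gives $F(r)/(2r)\to\Gamma_0$. For $\kappa>0$, the limit in (7) thus exists for almost every $\zeta$ and equals $\Gamma_0/\kappa$.

Since $D_t=x_*'X_t$ with $x_*=(m_1-m_2,b_1,-b_2,0,0)'$, one has $\Gamma x_*=0$. The rank is therefore at most four.

*Step 4: the rank.* Take $\omega=(0,0,0,a_2)$. Then $g_1=g_2=g_\xi$, where $g_\xi(x)=\sum_k\xi_kx^k$ and the $\xi_k$ are fair coins. Solomyak (1995) proved that $g_\xi(a)$ has a Lebesgue density $p$ for almost every $a\in(1/2,1)$. Fix such an $a\in\mathcal J$, and let $\nu_x$ be the conditional law of $\xi$ given $g_\xi(a)=x$.

Apply Lebesgue's differentiation theorem to a countable dense set of continuous functions of $\xi$. For almost every $x=s/b$ with $p(x)>0$, and simultaneously for all $a_2$,

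$$
\Gamma_\epsilon\to b^{-1}p(x)\int X_tX_t'\,d\nu_x.
$$

All such $s$ may be taken in $(0,5)$, since $0\le g_\xi(a)\le5/2$.

For almost every such $x$, the measure $\nu_x$ has no atoms. Indeed, by Bayes' formula, the $\nu_{g_\xi(a)}$-probability of the first $n$ digits of $\xi$ is

$$
(2a)^{-n}\,p\Big(\sum_k\xi_{n+k}a^k\Big)\Big/p\big(g_\xi(a)\big).
$$

This tends to zero in probability, because $2a>1$ and the law of $\sum_k\xi_{n+k}a^k$ does not depend on $n$.

Let $\mathcal G$ be the span of the differences $g_\xi-g_{\tilde\xi}$ with $\xi,\tilde\xi\in\operatorname{supp}\nu_x$. It is infinite-dimensional, because an affine space of dimension $k$ contains at most $2^k$ binary sequences. Each non-zero difference $h_0$ vanishes at $a$, and then $\dot h_0(a)\ne0$ by (A.3). Choose also linearly independent $h_1,h_2\in\mathcal G$ with $\dot h_1(a)=\dot h_2(a)=0$. Their Wronskian is analytic on $(-1,1)$ and not identically zero. So, for all but countably many $a_2$, the vectors

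$$
\big(\dot h_l(a),\ h_l(a_2),\ \dot h_l(a_2)\big),\qquad l=0,1,2,
$$

are linearly independent. Under $\nu_x$, the last three coordinates of $X_t$ then lie in no affine plane. As the first coordinate is one, $\int X_tX_t'\,d\nu_x$ has rank at least four.

By Fubini's theorem, there is $a_2\in\mathcal J'$ for which the fourth largest eigenvalue of $\Gamma_0(\cdot,(0,0,0,a_2))$ has a positive $\varpi$-integral. By the continuity in Step 3, the integral remains positive for nearby $\omega$. Fix a small $\kappa>0$, so that all the parameters concerned lie in $\Theta_\eta$, and let $(\beta,u,a_2)$ range over a small open box with $\beta>0$. The map $(\zeta,\beta,u,a_2)\mapsto\theta$ is a diffeomorphism onto an open set. A second application of Fubini's theorem completes the proof. ∎

### Proof of Theorem 2

Since $X_t$ is bounded and $\Gamma\ne0$, one has $\Gamma_{11}>0$, and hence $\mathrm E|D_t|^{-1}=\infty$. Also $x'V_t^{-1}x\ge(w'x)^2/|D_t|$ for all $x$, and $\partial D_t/\partial c_1\ge1$. Thus $\operatorname{tr}G=\infty$.

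Put $\epsilon=T^{-1/16}$, $\ell=\log(1/\epsilon)$, $e_t=Y_t-\lambda_t$ and

$$
W_t(\vartheta)=I+ww'\{D_t(\vartheta)^2+\epsilon^2\}^{-1/2},\qquad W_t=W_t(\theta).
$$

Derivatives of $\lambda_t(\vartheta)$ of each fixed order are bounded on $\Theta_0$. Those of $W_t(\vartheta)$ of order $j$ are bounded by $K\epsilon^{-1-j}$. Using the infinite past instead of presample zeros changes $\lambda_t(\vartheta)$ and its derivatives by at most $K\gamma^t$. It therefore changes the gradient of either criterion by $O(\epsilon^{-2}/T)$ uniformly. This is negligible in every step below, so stationary versions are used.

By (A.4), a function of $X_t$ whose supremum and Lipschitz constant are at most $L$ has lag-$k$ autocovariance at most $KL^2\gamma^k$ in absolute value. Its sample mean is therefore within $O_p(LT^{-1/2})$ of its expectation.

*Step 1: preliminary rates.* An almost sure relation $v_0+\sum_{k\ge1}v_kY_{i,t-k}=0$ with summable coefficients must be trivial. Otherwise some $Y_{i,t-k}$ would be determined by its past. As $b_i>0$, it follows that $\theta$ is identified and that $H_0=\mathrm E\dot\lambda_t'\dot\lambda_t$ is positive definite. By the uniform ergodic theorem and a Taylor expansion near $\theta$, with probability tending to one,

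$$
T^{-1}\sum_t\|\lambda_t(\vartheta)-\lambda_t\|^2\ge\|\vartheta-\theta\|^2/K\quad\text{for all }\vartheta\in\Theta_0.
$$

Compare the criterion at $\hat\theta$ and at $\theta$, using the convexity of $\Theta_0$ and the fact that $\hat W_t-I$ is positive semi-definite. This gives

$$
\|\hat\theta-\theta\|\le K\sup_{\vartheta\in\Theta_0}\Big\|T^{-1}\sum_t\dot\lambda_t(\vartheta)'\hat W_te_t\Big\|,
$$

and the same inequality holds for $\hat\theta_1$ with weights $I$.

For predictable weights bounded by $L$, the supremum is $O_p(LT^{-1/2})$. This follows from Sobolev's inequality on $\Theta_0$, since every derivative of the sum is a martingale. Hence $\hat\theta_1-\theta=O_p(T^{-1/2})$.

The variables $|w'Y_t|-|D_t|$ are martingale differences, so $\hat\epsilon=\epsilon$ with probability tending to one. Consequently both $\max_t\|\hat W_t-W_t\|$ and $\|\hat\theta-\theta\|$ are $O_p(\epsilon^{-2}T^{-1/2})$.

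*Step 2: linearization.* Let

$$
S(\vartheta,\vartheta_1)=T^{-1}\sum_t\dot\lambda_t(\vartheta)'W_t(\vartheta_1)\{Y_t-\lambda_t(\vartheta)\},\qquad S_T=S(\theta,\theta),\qquad H_T=\mathrm E[\dot\lambda_t'W_t\dot\lambda_t].
$$

At $(\theta,\theta)$, the two partial derivatives of $S$ equal $-H_T$ and $0$ up to $O_p(\epsilon^{-2}T^{-1/2})$. The errors consist of martingale averages and one centred sample mean. The second derivatives of $S$ are bounded by $K\epsilon^{-3}$. Expanding the first-order condition at $(\hat\theta,\hat\theta_1)$ gives

$$
H_T(\hat\theta-\theta)=S_T+O_p(\epsilon^{-7}/T)=S_T+o_p(T^{-1/2}). \tag{A.7}
$$

*Step 3: the logarithm.* The gradient of $D_t$ is $\dot D_t=Q'X_t$, where

$$
Qh=\big(\partial_h(m_1-m_2),\ h_{b_1},\ -h_{b_2},\ b_1h_{a_1},\ -b_2h_{a_2}\big)',\qquad h\in\mathbb R^6.
$$

Put $\Lambda=2Q'\Gamma Q$, $\phi_1(r)=(r^2+\epsilon^2)^{-1/2}$ and $\phi_2(r)=r(1-r)/(r^2+\epsilon^2)$. Since $\|V_tw\|\le K|D_t|$,

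$$
H_T=H_0+\mathrm E[\dot D_t\dot D_t'\phi_1(|D_t|)],\qquad T\operatorname{Var}(S_T)=\mathrm E[\dot D_t\dot D_t'\phi_2(|D_t|)]+O(1). \tag{A.8}
$$

For $j=1,2$ one has $\int_0^1\phi_j=\ell+O(1)$ and $\int_0^1r|\dot\phi_j(r)|\,dr=O(\ell)$. The last integral is $O(1)$ when restricted to $[r_0,1]$ with $r_0>0$ fixed. Integration by parts in (7) therefore shows that both expectations in (A.8) equal $\ell\Lambda+o(\ell)$.

The increments of the martingale $\sqrt{T/\ell}\,S_T$ are bounded by $K\epsilon^{-1}T^{-1/2}\to0$. Its conditional variance is within $O_p(\epsilon^{-3}T^{-1/2})$ of its variance. The martingale central limit theorem gives $\sqrt{T/\ell}\,S_T\xrightarrow{d}N(0,\Lambda)$.

*Step 4: separation of the rates.* The kernel of $\Gamma$ is spanned by $x_*$. So if $h\in\ker\Lambda$, then $Qh$ is a multiple of $x_*$. This implies that $h_{a_1}=h_{a_2}=0$ and that $h'\dot D_t$ is a constant multiple of $D_t$. By (A.8), $H_Th=O(1)$ and $\sqrt T\,h'S_T=O_p(1)$ for such $h$.

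Let $\Pi$ be the orthogonal projection onto the range of $\Lambda$, and let $C_T=\ell^{-1/2}\Pi+I-\Pi$. Then

$$
C_TH_TC_T=\Lambda+(I-\Pi)H_T(I-\Pi)+o(1).
$$

On $\ker\Lambda$ the second term is bounded, and its inverse is bounded because $H_T-H_0$ is positive semi-definite. Multiplying (A.7) by $\sqrt T\,C_T$ gives $\sqrt T(\hat\theta-\theta)=O_p(1)$ and

$$
\sqrt{T\ell}\;\Pi(\hat\theta-\theta)\xrightarrow{d}N(0,\Lambda^+),
$$

where $\Lambda^+$ is the Moore–Penrose inverse. The coordinate vectors of $a_1$ and $a_2$ lie in the range of $\Lambda$. The theorem follows with $\Omega_\theta$ equal to 16 times the corresponding block of $\Lambda^+$, which is positive definite. ∎

### Proof of Theorem 3

Use the coordinates $(m_i,a_i,b_i)$, fix all of them except $m_1$, and take $\eta_0=\eta$ in (A.5). The last $n$ observations equal a given word $y$ with probability at most $q(y)$. When they do, $D_t$ is within $K\bar a^n$ of $m_1+z_y$, for a number $z_y$ that does not depend on $m_1$. By subadditivity of the square root,

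$$
\int\{\bar a^{-n}\mathrm P_\theta(|D_t|\le\bar a^n)\}^{1/2}dm_1\le K\bar a^{n/2}\sum_yq(y)^{1/2}=K\Big[2\sqrt{\bar a}\,\big(\sqrt{1/2+\eta}+\sqrt{2\eta}\,\big)\Big]^n.
$$

The bracket tends to $\sqrt{2\bar a}<1$ as $\eta\to0$. For small $\eta$ and almost every $\theta$, it follows that $\sum_n\bar a^{-n}\mathrm P_\theta(|D_t|\le\bar a^n)<\infty$, and so $\mathrm E_\theta|D_t|^{-1}<\infty$. Since

$$
\det V_t=\min_i\lambda_{i,t}\,\big(1-\max_i\lambda_{i,t}\big)\,|D_t|,
$$

the matrix $G(\theta)$ is finite.

Suppose now that $\sqrt T\,v'(\tilde\theta-\theta)\to0$ in probability on a set of positive measure. By Egorov's theorem, there is a compact subset $E$ of positive measure on which the convergence is uniform and $\mathrm E_\theta|D_t|^{-1}\le K$. Fix $h>0$. For all large $T$, Steinhaus' theorem provides $\theta\in E$ such that $\theta^*=\theta+hv/\sqrt T\in E$. The estimator separates these two points, so the total variation distance between the two laws of the sample tends to one.

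Let $\mathrm P^*$ agree with $\mathrm P_\theta$ up to time $0$ and follow the dynamics of $\theta^*$ afterwards. When driven by the same noise, the two stationary solutions differ in mean by at most $K\|\theta^*-\theta\|$. By (3), the law of the sample under $\mathrm P^*$ is therefore within $Kh/\sqrt T$ of its law under $\mathrm P_{\theta^*}$.

Let $\mathcal H_t$ be the Hellinger distance between the conditional laws of $Y_t$ under $\mathrm P_\theta$ and $\mathrm P^*$. Then

$$
\mathcal H_t^2\le Kh^2/(T|D_t|).
$$

For the three cells of positive $\mathrm P_\theta$-probability, this follows from $(\sqrt p-\sqrt{p^*})^2\le(p-p^*)^2/p$. The fourth cell has positive $\mathrm P^*$-probability only if $D_t(\theta^*)$ and $D_t$ have opposite signs, and that probability is then at most $\{D_t(\theta^*)-D_t\}^2/|D_t|$.

For two laws that agree at time $0$, the total variation distance up to time $T$ is at most an absolute constant times $(\mathrm E\sum_{t\le T}\mathcal H_t^2)^{1/2}$, with the expectation taken under either law (Kabanov et al., 1986). Here this is at most $Kh$, which is a contradiction for small $h$. ∎

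## References

Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. *Journal of Econometrics*, 237(2).

Armillotta, M. (2023). Two-stage weighted least squares estimator of multivariate non-negative observation-driven models. arXiv:2310.13487.

Bárány, B., Simon, K., Solomyak, B. and Śpiewak, A. (2022). Typical absolute continuity for classes of dynamically defined measures. *Advances in Mathematics*, 399. arXiv:2107.03692.

Bykhovskaya, A. and Meddahi, N. (2026). Generalized autoregressive multivariate models: from binary to Poisson. arXiv:2604.14394.

Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. *Journal of the Royal Statistical Society B*, 66, 851–860.

Debaly, Z. M. and Truquet, L. (2023). Multivariate time series models for mixed data. *Bernoulli*, 29, 669–695.

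Fokianos, K., Støve, B., Tjøstheim, D. and Doukhan, P. (2020). Multivariate count autoregression. *Bernoulli*, 26, 471–499.

Joe, H. (2005). Asymptotic efficiency of the two-stage estimation method for copula-based models. *Journal of Multivariate Analysis*, 94, 401–419.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71, 19–35.

Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102, 193–251.

Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics*, 142, 611–625.

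Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44, 9–15.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 43, 113–122.
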